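# Lower Bounds on the Order in Higher Order Symmetric Duality under Shifted Invexity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gulati and Verma proved higher-order symmetric duality theorems under the shifted condition $\eta(x,u)+u+r\ge 0$. We study how far their hypotheses reach when they are imposed at all feasible solutions and the higher-order terms are polynomials of degree at most $k$ in the direction variables. For the Wolfe type pair they force a growth inequality, and hence a lower bound on the duality gap, at feasible solutions with zero directions. In every dimension, the best growth exponent is $2+\sqrt3$ for $k=2,3$, and $2+\Theta(k^{-2})$ for convex terms. For arbitrary terms it is $1+(1+o(1))(\log k/k)^2$ in dimension one, but it equals $1$ in higher dimensions once $k\ge4$. We obtain a convex-concave function of two scalar variables, with growth exponent $1+\varepsilon$, for which the least degree of admissible normalized terms is asymptotic to $\frac12\varepsilon^{-1/2}\log(1/\varepsilon)$. For the Mond-Weir type pair with convex superlinear terms, the best dimension-free exponent is given exactly by a zero of a Legendre polynomial.

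*2020 Mathematics Subject Classification.* Primary 90C46, 49N15; Secondary 41A17.

*Keywords.* Higher-order symmetric duality; higher-order invexity; lower bounds; extremal polynomials; self duality.

## 1. Introduction

Symmetric dual programs go back to Dorn [7] in the quadratic case and to Dantzig et al. [5] in the convex-concave case. Mangasarian [11] added a direction variable and a higher-order term to the dual. Mond and Zhang [12] combined this device with the invexity of Hanson [10], and Chen [4] treated nondifferentiable higher-order symmetric pairs.

Gulati and Verma [9] placed a sign constraint on the direction variable $r$ and replaced the customary condition $\eta(x,u)+u\ge0$ by $\eta(x,u)+u+r\ge0$. Later work has produced mixed and unified models over cones [1, 8] and has removed assumptions from related strong duality theorems [6]. Closer in spirit to the present paper, Ben-Israel and Mond [3] and Zălinescu [15] described first and second-order generalized convexity without reference to $\eta$. We know of no earlier lower bound on the degree that the higher-order terms of [9] must have.

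Under the customary condition, the zero term serves for every convex-concave function. In this paper, we show that the shifted condition creates an infinite hierarchy instead. With terms of degree at most $k$, the Wolfe type hypotheses of [9], imposed at all feasible solutions, force a growth inequality with an exponent $\Gamma$. At feasible solutions with zero directions, weak duality then improves to

$$\text{duality gap}\ \ge\ (1-1/\Gamma)\times\text{complementarity residual}.$$

The best values of $\Gamma$ are as follows, where $n$ and $m$ are the dimensions of the two variables.

| Terms | Dimensions | Best $\Gamma$ |
|---|---|---|
| $k=2,3$ | all | $2+\sqrt3$ |
| convex, degree $\le k$ | all | $2+\Theta(k^{-2})$ |
| arbitrary, degree $\le k$ | $n=m=1$ | $1+(1+o(1))(\log k/k)^2$ |
| arbitrary, $k\ge4$ | $n,m\ge2$ | $1$ |

Section 3 proves these results, and Section 4 treats the Mond-Weir type pair. The bounds on the degree concern the hypotheses of [9]. They do not say that weak duality itself fails at lower degree. The inequalities of Chebyshev and Markov [13] and the quadrature argument in Lemma 2.6 are classical.

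## 2. Preliminaries

Vector inequalities are componentwise, $k\ge2$ is an integer, and $s(x|C)=\max\{x^Tw:w\in C\}$.

**Definition 2.1** ([9]). A function $\phi$ is *higher-order invex* at $u$ with respect to $\eta$ and $g$ if, for all $x$ and $r$,

$$\phi(x)-\phi(u)-g(u,r)+r^T\nabla_rg(u,r)\ \ge\ \eta(x,u)^T[\nabla\phi(u)+\nabla_rg(u,r)].$$

It is *higher-order pseudoinvex* at $u$ if the left side is nonnegative whenever the right side is.

**Definition 2.2.** A term $g(u,v,r)$ has *order $k$* if every $g(u,v,\cdot)$ is a polynomial of degree at most $k$. It is *convex* if every $g(u,v,\cdot)$ is convex, and *superlinear* if $g(u,v,r)/\|r\|\to\infty$ as $\|r\|\to\infty$ for each $(u,v)$. It is *normalized* if $g(u,v,0)=0$ and $\nabla_rg(u,v,0)=0$.

**Definition 2.3.** A *test function* is a $C^\infty$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. Its *growth exponent* is

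$$\gamma(\varphi)=\inf_{a>1}\frac{a\varphi'(a)}{\varphi(a)}.$$

For $1\le\gamma\le5$, the test function

$$\varphi_\gamma(a)=\big(1+(a-1)^2\big)^{\gamma/2}-1$$

has growth exponent $\gamma$. Indeed, the quotient tends to $\gamma$ as $a\to\infty$, and with $t=a-1$,

$$a\varphi_\gamma'(a)-\gamma\varphi_\gamma(a)=\gamma\big[1-(1-t)(1+t^2)^{\gamma/2-1}\big].$$

This is clearly nonnegative for $t\ge1$. For $0\le t<1$ it is nonnegative because $\log(1-t)+\frac32\log(1+t^2)\le -t+t^2\le0$.

**Definition 2.4.** A *profile of order $k$* is a triple $(\mu,E,R)$, where $\mu$ is a real polynomial of degree at most $k$ and $E,R\in\mathbb R$, such that $\mu(0)=1$, $\mu'(0)=-1$ and

$$(t-E)\mu'(t)-\mu(t)\ge0\quad\text{for all }t\in\mathbb R,\tag{2.1}$$

$$\mu'(t)>0\quad\text{for all }t>R.\tag{2.2}$$

Let $\gamma_k$ be the infimum of $E+R$ over all profiles of order $k$.

Taking $t=0$ in (2.1) gives $E\ge1$. For convex $\mu$, condition (2.1) is equivalent to $\mu(E)\le0$. In particular,

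$$\mu(t)=1-t+\frac{t^2}{2R},\qquad E=1+\frac1{\sqrt3},\qquad R=1+\frac2{\sqrt3}\tag{2.3}$$

is a profile with $E+R=2+\sqrt3$. The sequence $\gamma_k$ is nonincreasing.

**Lemma 2.5.** *As $k\to\infty$,*

$$\gamma_k=1+(1+o(1))\Big(\frac{\log k}{k}\Big)^2.$$

*Proof.* Let $T_d$ be the Chebyshev polynomial of degree $d$. We use the following facts [13].

- On $[-1,1]$, $|T_d|\le1$ and $|T_d'|\le d^2$.
- A polynomial of degree at most $d$, bounded in modulus by $1$ on $[-1,1]$, has modulus at most $T_d(\xi)$ at each $\xi\ge1$.
- For $\xi\ge1$, $\frac12(\xi+\sqrt{\xi^2-1})^d\le T_d(\xi)\le(\xi+\sqrt{\xi^2-1})^d$.

For $0<R<1$, the map $\xi(t)=(1+R-2t)/(1-R)$ sends $[R,1]$ onto $[-1,1]$, with $\xi(R)=1$.

*Lower bound.* Let $(\mu,E,R)$ be a profile of order $k$. By decreasing $R$, we may assume that it is the largest zero of $\mu'$, which is positive. Suppose $R<1$ and put $A=-\mu(R)$. Then $A\ge0$ by (2.1). Since $\mu$ increases on $[R,\infty)$, for $t\in[R,1]$ we have

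$$0\le(1-t)\mu'(t)\le(E-t)\mu'(t)\le-\mu(t)\le A.$$

The polynomial $(1-t)\mu'(t)$ has degree at most $k$. Hence on $[0,R]$,

$$|\mu'(t)|\le\frac{A}{1-R}\Big(\frac{1+\sqrt R}{1-\sqrt R}\Big)^k.$$

As $\mu(0)-\mu(R)=1+A$, integration gives $A>0$ and

$$\frac R{1-R}\Big(\frac{1+\sqrt R}{1-\sqrt R}\Big)^k>1.$$

The left side increases with $R$ and equals $k^{2c-2+o(1)}$ at $\sqrt R=c\log k/k$. Thus for each $c\in(0,1)$ and all large $k$, every profile has $E+R\ge1+(c\log k/k)^2$.

*Upper bound.* Fix $c>1$, let $k$ be large, and put $\sqrt R=c\log k/k$ and $d=\lfloor k/2\rfloor-1$. The polynomial

$$P(t)=t\,\frac{T_d(\xi(t))-1}{R-t}$$

has degree $d$ and vanishes at $0$. On $(R,1]$,

$$|P(t)|=\Big(1+\frac R{t-R}\Big)|T_d(\xi(t))-1|\le2+\frac{2Rd^2}{1-R}=O(\log^2k).$$

Choose $\beta\in(0,1)$ with $c_1=c\sqrt{1-\beta}>1$. On $[\beta R/2,\beta R]$ we have $t/(R-t)\ge\beta/2$ and $\xi(t)\ge1+2(1-\beta)R$. On this interval, therefore,

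$$T_d(\xi(t))\ge\tfrac12\big(1+2\sqrt{(1-\beta)R}\big)^d=k^{c_1+o(1)}.$$

It follows that for large $k$,

$$\int_0^RP^2\ \ge\ k^{2c_1-2+o(1)}\ >\ 1+\max_{[R,1]}P^2.\tag{2.4}$$

Define

$$\mu(t)=(1-t)\Big(1-\int_0^tP^2\Big).$$

Its degree is $2d+2\le k$, and

$$\mu'(t)=-1+\int_0^tP^2-(1-t)P(t)^2,\qquad (t-1)\mu'(t)-\mu(t)=(1-t)^2P(t)^2.$$

So $\mu(0)=1$, $\mu'(0)=-1$, and (2.1) holds with $E=1$. By (2.4), $\mu'>0$ on $[R,\infty)$. Hence $\gamma_k\le1+(c\log k/k)^2$. □

Let $\ell=\lfloor k/2\rfloor$, let $x_\ell$ be the largest zero of the Legendre polynomial of degree $\ell$, and put

$$\rho_k=\frac2{1+x_\ell}>1.$$

Thus $\rho_2=2$ and $\rho_4=3-\sqrt3$. Since $\ell\arccos x_\ell$ tends to the first positive zero $j_0$ of the Bessel function $J_0$ [14, Section 8.1], we have $\rho_k-1\sim j_0^2/k^2$. The next lemma is a form of an extremal problem of Chebyshev [14, Section 7.72].

**Lemma 2.6.** *If $q$ is a convex polynomial of degree at most $k$ on $\mathbb R^n$ and $\nabla q(r^*)=0$, then*

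$$-\nabla q(0)^Tr^*\ \ge\ \rho_k\,[q(0)-q(r^*)].$$

*Moreover, there is a profile of order $k$ with $\mu$ convex and $E=R=\rho_k$.*

*Proof.* Put $\psi(t)=q(tr^*)$. Since $\psi'(1)=0$,

$$-\psi'(0)=\int_0^1\psi''(t)\,dt,\qquad\psi(0)-\psi(1)=\int_0^1t\psi''(t)\,dt.$$

The polynomial $\psi''$ is nonnegative on $\mathbb R$, so its degree is at most $2\ell-2$. Gauss quadrature on $[0,1]$ has positive weights and nodes $t_1<\dots<t_\ell=1/\rho_k$, and it computes both integrals exactly. This gives the inequality.

Equality holds for the polynomial $\psi$ with $\psi''=\prod_{i<\ell}(t-t_i)^2$ and $\psi(1)=\psi'(1)=0$. Then $\mu(t)=\psi(t/\rho_k)/\psi(0)$ gives the required profile. □

We also use the following case of a theorem of Belousov and Klatte [2]: a convex polynomial that is bounded below on a nonempty polyhedron attains its infimum there.

## 3. Wolfe Type Higher Order Symmetric Duality

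Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets. Let $f(x,y)$, $g(u,v,r)$ and $h(x,y,p)$ be twice differentiable, where $x,u,r\in\mathbb R^n$ and $y,v,p\in\mathbb R^m$. We call $g$ and $-h$ the *terms*. Suppressing the other arguments, write

$$G(p)=\nabla_yf(x,y)-z+\nabla_ph(x,y,p),\qquad H(r)=\nabla_uf(u,v)+w+\nabla_rg(u,v,r).$$

**Primal Problem (WHP):**

Minimize $L=f(x,y)+s(x|C)-y^Tz+h(x,y,p)-p^T\nabla_ph(x,y,p)-y^TG(p)$

subject to

$$G(p)\le0,\qquad p^TG(p)\ge0,\qquad x,y\ge0,\qquad z\in D.$$

**Dual Problem (WHD):**

Maximize $M=f(u,v)-s(v|D)+u^Tw+g(u,v,r)-r^T\nabla_rg(u,v,r)-u^TH(r)$

subject to

$$H(r)\ge0,\qquad r^TH(r)\le0,\qquad u,v\ge0,\qquad w\in C.$$

These are the objectives reached in the proof of [9, Theorem 3.1]. The programs displayed there omit $z$ and $w$ from the last term. The two versions agree when $C$ and $D$ are $\{0\}$, as in all our constructions.

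We say that **(W)** holds if there are $\eta_1,\eta_2$ such that, for all feasible $(x,y,z,p)$ and $(u,v,w,r)$:

(i) $f(\cdot,v)+(\cdot)^Tw$ is higher-order invex at $u$ with respect to $\eta_1$ and $g$;

(ii) $-f(x,\cdot)+(\cdot)^Tz$ is higher-order invex at $y$ with respect to $\eta_2$ and $-h$;

(iii) $\eta_1(x,u)+u+r\ge0$;

(iv) $\eta_2(v,y)+y+p\ge0$.

Under (W), Gulati and Verma prove $L\ge M$. They also use (W) to conclude global optimality in their strong and converse duality theorems. Put

$$\delta=f(u,v)+u^Tw+g(u,v,0)-f(x,v)-x^Tw.$$

**Theorem 3.1** (Lower Bounds). *Assume (W), let $g$ have order $k$, and let $(x,y,z,p)$ and $(u,v,w,0)$ be feasible. Then*

$$u^TH(0)\ge\Gamma\delta\tag{3.1}$$

*in each of the following cases:*

*(a) $\Gamma=1$;*

*(b) $\Gamma=\gamma_k$, if $n=1$;*

*(c) $\Gamma=1+\rho_k$, if $g$ is convex;*

*(d) $\Gamma=2+\sqrt3$, if $k\le3$.*

*If moreover $p=0$, and $-h$ and $m$ satisfy the conditions imposed on $g$ and $n$, then*

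$$L-M\ \ge\ \Big(1-\frac1\Gamma\Big)\big[u^TH(0)-y^TG(0)\big].\tag{3.2}$$

*Proof.* Put $b=H(0)\ge0$, $\eta=\eta_1(x,u)$ and

$$q(r)=f(u,v)+u^Tw+r^T[\nabla_uf(u,v)+w]+g(u,v,r)-f(x,v)-x^Tw.\tag{3.3}$$

Then $q(0)=\delta$ and $\nabla q=H$. Hypotheses (i) and (iii) give

$$(r-\eta)^T\nabla q(r)\ge q(r)\quad\text{for all }r,\tag{3.4}$$

$$\nabla q(r)\ge0,\ \ r^T\nabla q(r)\le0\quad\Longrightarrow\quad\eta+u+r\ge0.\tag{3.5}$$

Since $u^Tb\ge0$, we may assume $\delta>0$ in proving (3.1). Taking $r=0$ in (3.4) and (3.5),

$$b^Tu\ge-b^T\eta\ge\delta>0.\tag{3.6}$$

This proves (a) and shows that $b\ne0$.

(b) Put $\Delta=\delta/b$ and

$$\mu(t)=q(-\Delta t)/\delta,\qquad E=-\eta/\Delta,\qquad R=u/\Delta-E\ge0.$$

Then $\mu(0)=1$, $\mu'(0)=-1$, and (3.4) becomes (2.1). Suppose $\mu'(t)\le0$ for some $t>R$. Then $r=-\Delta t$ satisfies the premise of (3.5), whereas $\eta+u+r=\Delta(R-t)<0$. This contradiction proves (2.2). Hence $ub/\delta=E+R\ge\gamma_k$.

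(c) Since $q(r)\ge\delta+b^Tr$, the polynomial $q$ is bounded below on the half-space $b^T(r+u)\ge0$. By [2] it has a minimizer $r^*$ there. For some $\lambda\ge0$,

$$\nabla q(r^*)=\lambda b,\qquad\lambda\, b^T(r^*+u)=0.$$

Thus $r^{*T}\nabla q(r^*)=-\lambda b^Tu\le0$, and (3.5) yields

$$b^Tu\ge-b^T\eta-b^Tr^*.\tag{3.7}$$

By (3.6) and (3.7), $b^T(r^*+u)>0$. So $\lambda=0$ and $\nabla q(r^*)=0$. Now (3.4) gives $q(r^*)\le0$, and Lemma 2.6 gives $-b^Tr^*\ge\rho_k\delta$. Together with (3.6) and (3.7), this proves (c).

(d) The polynomial $(r-\eta)^T\nabla q-q$ is nonnegative. Its cubic part is twice that of $q$ and must therefore vanish. Its quadratic part then equals that of $q$. Hence

$$q(r)=\delta+b^Tr+\tfrac12r^TAr$$

with $A$ positive semidefinite. The proof of (c) supplies $r^*$ satisfying $Ar^*=-b$ and (3.7). Put

$$R=-b^Tr^*=r^{*T}Ar^*>0,\qquad E=-b^T\eta=r^{*T}A\eta.$$

The Cauchy–Schwarz inequality gives $\eta^TA\eta\ge E^2/R$. Since $q(\eta)\le0$ by (3.4), we get $\delta\le E-E^2/(2R)$. Therefore

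$$b^Tu\ge E+R=(2+\sqrt3)\Big(E-\frac{E^2}{2R}\Big)+\frac1R\Big(R-\frac{1+\sqrt3}2E\Big)^2\ge(2+\sqrt3)\delta.$$

Finally, let $p=0$. The same argument, applied to (ii) and (iv), gives $-y^TG(0)\ge\Gamma\delta'$, where

$$\delta'=f(x,v)-v^Tz-f(x,y)+y^Tz-h(x,y,0).$$

Direct substitution shows that

$$L-M=[u^TH(0)-\delta]+[-y^TG(0)-\delta']+[s(x|C)-x^Tw]+[s(v|D)-v^Tz].$$

The last two brackets are nonnegative, and (3.2) follows. □

For a test function $\varphi$, the *test pair* has the data

$$f(x,y)=\varphi(x_1)-\varphi(y_1),\qquad C=\{0\},\qquad D=\{0\}.$$

This $f$ is convex-concave.

**Theorem 3.2** (Converse). *Let $(\mu,E,R)$ be a profile of order $k$ with $E+R<\gamma(\varphi)$. Then, for all $n$ and $m$, the test pair satisfies (W) with normalized $C^\infty$ terms of order $k$. If $\mu$ is convex, the terms are convex.*

*Proof.* For $\lambda>1$, the triple $(1-\lambda+\lambda\mu(t/\lambda),\lambda E,\lambda R)$ is again a profile. So we may assume $E>1$. Then

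$$\mu_0(t)=1-t+\alpha t^2,\qquad\alpha=(E-1)/E^2,$$

satisfies $\mu_0(E)=0$, and $(\mu_0,E,R_0)$ is a profile with $R_0=1/(2\alpha)$.

The functions $\Delta=\varphi/\varphi'$ and $\kappa=(\varphi')^2/\varphi$ extend smoothly across $a=1$. Moreover, $\kappa>0$, $\Delta(a)$ has the sign of $a-1$, and

$$a\ge\gamma(\varphi)\Delta(a)\quad\text{for }a>1.\tag{3.8}$$

Choose $a_0>1$ such that $(E+\max\{R,R_0\})\Delta(a)\le a$ on $[1,a_0]$. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on a neighbourhood of $(-\infty,1]$ and equals $1$ on $[a_0,\infty)$. Set $\mu_{[a]}=(1-\chi(a))\mu_0+\chi(a)\mu$. For $a\ne1$, define

$$q_a(r)=\varphi(a)\mu_{[a]}(t)+\sum_{i\ge2}r_i^2,\qquad t=-r_1/\Delta(a).$$

Where $\chi(a)=0$, this equals

$$\varphi(a)+\varphi'(a)r_1+\alpha\kappa(a)r_1^2+\sum_{i\ge2}r_i^2,\tag{3.9}$$

so it extends smoothly to $a=1$. Put

$$g(u,v,r)=q_{u_1}(r)-\varphi(u_1)-\varphi'(u_1)r_1.\tag{3.10}$$

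This term is smooth, normalized and of order $k$, and it is convex if $\mu$ is. With $a=u_1$ we have $H=\nabla q_a$.

Take $\eta=\eta_1(x,u)=(-E\Delta(a),0,\dots,0)$. Both $\mu_0$ and $\mu$ satisfy (2.1) with the same $E$, so

$$(r-\eta)^T\nabla q_a-q_a=\varphi(a)\big[(t-E)\mu_{[a]}'(t)-\mu_{[a]}(t)\big]+\sum_{i\ge2}r_i^2\ge0.\tag{3.11}$$

At $a=1$ the inequality holds by continuity. Since $\varphi(x_1)\ge0$ for all $x$, this proves (i).

Let $(u,v,0,r)$ be feasible. For $i\ge2$, the constraint $H_i\ge0$ gives $r_i\ge0$, so only the first component of (iii) needs checking. If $a\le1$, then (3.9) and $H_1\ge0$ give $r_1\ge0$, and also $\eta\ge0$.

If $a>1$, then $H_1\ge0$ means $\mu_{[a]}'(t)\le0$. Hence $t\le\max\{R,R_0\}$, and $t\le R$ when $a\ge a_0$. The first component of $\eta+u+r$ is $a-(E+t)\Delta(a)$, which is nonnegative by the choice of $a_0$ and (3.8). This proves (iii).

Defining $-h$ and $\eta_2$ by the same formulas in the variables $(y,p)$ gives (ii) and (iv). □

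The next theorem shows that a second coordinate, although $f$ does not depend on it, removes the obstruction measured by $\gamma_k$.

**Theorem 3.3** (Quartic Terms). *If $n,m\ge2$ and $\gamma(\varphi)>1$, the test pair satisfies (W) with normalized $C^\infty$ terms of order $4$.*

*Proof.* Choose $K\ge1$ with $1+4/K\le\gamma(\varphi)$. In two variables $(t,\sigma)$, put

$$N=\sigma^2+\frac{t^2}{16},\qquad Q=3N^2-4\sigma N,$$

$$\nu_0=1-t+\frac{t^2}8+\frac{\sigma^2}2,\qquad\nu_1=1-t+KQ.$$

Define the linear operators

$$\mathcal D\nu=t\,\partial_t\nu+(\sigma-1)\partial_\sigma\nu,\qquad\mathcal S_E\nu=\mathcal D\nu-E\,\partial_t\nu-\nu.$$

Differentiation gives $\mathcal DQ=12(N-\sigma)^2+t^2/4$ and $\partial_tQ=t(3N-2\sigma)/4$. Hence

$$\mathcal S_EQ=\frac23(3N-4\sigma)^2+\Big(\frac t2-\frac E4(3N-2\sigma)\Big)^2+\Big(\frac13-\frac{E^2}{16}\Big)(3N-2\sigma)^2.$$

Consequently,

$$\mathcal S_E\nu_1=E-1+K\mathcal S_EQ\ge0\ \ (E=1,2),\qquad\mathcal S_2\nu_0=\frac{(t-2)^2}8+\frac{(\sigma-1)^2}2\ge0.\tag{3.12}$$

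We also have

$$\mathcal D\nu_0\le0\ \Rightarrow\ t\le5,\ \sigma\ge-1;\qquad\quad\mathcal D\nu_1\le0\ \Rightarrow\ t\le4/K,\ \sigma\ge-1.\tag{3.13}$$

The first implication follows from $\mathcal D\nu_0=(t/2-1)^2+(\sigma-\frac12)^2-\frac54$. For the second, $\mathcal D\nu_1\le0$ gives

$$0\le12K(N-\sigma)^2\le t-Kt^2/4\le1/K.$$

So $t\le4/K$ and $\sigma^2-\sigma\le N-\sigma\le1$, which forces $\sigma\ge-1$.

Choose $a_0>1$ with $7\Delta(a)\le a$ on $[1,a_0]$, and take $\chi$ as before. Put $\nu_{[a]}=(1-\chi(a))\nu_0+\chi(a)\nu_1$ and, for $a\neq1$,

$$q_a(r)=\varphi(a)\nu_{[a]}(t,\sigma)+\sum_{i\ge3}r_i^2,\qquad t=-\frac{r_1}{\Delta(a)},\quad\sigma=\frac{r_2}{\Delta(a)}.$$

Where $\chi(a)=0$, this equals

$$\varphi(a)+\varphi'(a)r_1+\kappa(a)\Big(\frac{r_1^2}8+\frac{r_2^2}2\Big)+\sum_{i\ge3}r_i^2.$$

Thus (3.10) defines a smooth normalized term of order $4$. As before, put $a=u_1$. To prove (i) it suffices to show that $(r-\eta)^T\nabla q_a\ge q_a$.

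For $a\le1$, take $\eta=(-2\Delta(a),0,\dots,0)\ge0$. Here $q_a$ is convex and $q_a(\eta)=-\varphi(a)/2\le0$, which gives (i). Also $H(r)\ge0$ forces $r\ge0$, which gives (iii).

For $a>1$, take $\eta=\Delta(a)(-E,1,0,\dots,0)$, where $E=2$ if $a\le a_0$ and $E=1$ if $a>a_0$. By (3.12),

$$(r-\eta)^T\nabla q_a-q_a=\varphi(a)\,\mathcal S_E\nu_{[a]}+\sum_{i\ge3}r_i^2\ge0,$$

so (i) holds. At a feasible solution,

$$\varphi(a)\,\mathcal D\nu_{[a]}=r^TH(r)-2\sum_{i\ge3}r_i^2-\Delta(a)H_2(r)\le0.$$

Hence $\mathcal D\nu_0\le0$ or $\mathcal D\nu_1\le0$, and the latter holds when $a>a_0$. The first two components of $\eta+u+r$ are

$$a-(E+t)\Delta(a)\qquad\text{and}\qquad u_2+(1+\sigma)\Delta(a).$$

They are nonnegative by (3.13), (3.8) and the choices of $a_0$ and $K$. The other components are nonnegative because $H_i=2r_i\ge0$. This proves (iii). The same construction in $(y,p)$ gives (ii) and (iv). □

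**Theorem 3.4** (Sharpness and Least Order).

*(I) In both (3.1) and (3.2), the constant $\Gamma$ is best possible in case (a) for $n,m\ge2$ and $k\ge4$, in case (b) for $n=m=1$, and in case (d) for all $n,m$. In case (c), for all $n,m$, the best constant lies in $[1+\rho_k,2\rho_k]$. These statements remain true for convex-concave $f$ and normalized $C^\infty$ terms.*

*(II) Let $k(\varepsilon)$ be the least order of normalized terms with which the test pair of $\varphi_{1+\varepsilon}$ satisfies (W). If $n=m=1$, then*

$$k(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{2\sqrt\varepsilon}\qquad(\varepsilon\downarrow0).$$

*If $n,m\ge2$ and $0<\varepsilon<1+\sqrt3$, then $k(\varepsilon)=4$.*

*Proof.* Consider a test pair with normalized terms. Let each of $x,y,v$ be the first unit vector of its space, let $u=(a,0,\dots,0)$ with $a>1$, and let $z,w,p,r$ vanish. These points are feasible, and

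$$G(0)=0,\qquad\delta=\varphi(a),\qquad u^TH(0)=a\varphi'(a),\qquad L-M=a\varphi'(a)-\varphi(a).$$

So either of (3.1) and (3.2), if valid for all $a>1$, forces $\Gamma\le\gamma(\varphi)$.

For (I), take $\varphi=\varphi_\gamma$ with $\gamma$ slightly above $1$, $\gamma_k$, $2\rho_k$ or $2+\sqrt3$ in cases (a) to (d) respectively. In case (a), Theorem 3.3 provides terms satisfying (W). In the other cases Theorem 3.2 does, applied to a nearly optimal profile, the profile of Lemma 2.6, or the profile (2.3).

For (II) with $n=m=1$, order $k$ is impossible if $\gamma_k>1+\varepsilon$ and possible if $\gamma_k<1+\varepsilon$. For fixed $c>0$ and $k\sim c\log(1/\varepsilon)/(2\sqrt\varepsilon)$, Lemma 2.5 gives $\gamma_k-1\sim\varepsilon/c^2$. Since $\gamma_k$ is nonincreasing, the asymptotic formula follows. The last assertion follows from Theorems 3.1(d) and 3.3. □

### 3.1. Self Duality

When $n=m$, the examples above satisfy

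$$f(x,y)=-f(y,x),\qquad h(x,y,p)=-g(y,x,p),\qquad C=D.$$

The substitution $(x,y,z,p)=(v,u,w,r)$ then turns $G$ into $-H$ and $L$ into $-M$, so it identifies (WHP) with (WHD). Hence the sharpness statements of Theorem 3.4(I) hold even among self-dual programs.

## 4. Mond-Weir Type Higher Order Symmetric Duality

With $G$, $H$ and $\delta$ as in Section 3, the second pair of [9] is the following.

**Primal Problem (MHP):**

Minimize $f(x,y)+s(x|C)-y^Tz+h(x,y,p)-p^T\nabla_ph(x,y,p)$

subject to

$$G(p)\le0,\qquad y^TG(p)\ge0,\qquad p^TG(p)\ge0,\qquad x\ge0,\qquad z\in D.$$

**Dual Problem (MHD):**

Maximize $f(u,v)-s(v|D)+u^Tw+g(u,v,r)-r^T\nabla_rg(u,v,r)$

subject to

$$H(r)\ge0,\qquad u^TH(r)\le0,\qquad r^TH(r)\le0,\qquad v\ge0,\qquad w\in C.$$

We say that **(M)** holds if (i)–(iv), with pseudoinvexity in place of invexity, hold at all feasible solutions of this pair. These are the hypotheses of [9, Theorem 4.1].

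**Theorem 4.1** (Lower Bound). *Assume (M), and let $g$ be convex, superlinear and of order $k$. Let $(x,y,z,p)$ be feasible for (MHP). Let $u\in\mathbb R^n$, $v\ge0$ and $w\in C$ satisfy $H(0)\ge0$ and $\delta>0$. Then*

$$u^TH(0)>\rho_k\delta.$$

*Proof.* The polynomial $q$ of (3.3) is coercive, so it has a minimizer $r^*$. Since $H(r^*)=0$, the point $(u,v,w,r^*)$ is feasible. With $\eta=\eta_1(x,u)$, pseudoinvexity says that for all $r$,

$$\eta^T\nabla q(r)\ge0\quad\Longrightarrow\quad r^T\nabla q(r)\ge q(r).$$

At $r=r^*$ this gives $q(r^*)\le0$. At $r=0$ it gives $\eta^TH(0)<0$, because $q(0)=\delta>0$. By (iii) and Lemma 2.6,

$$u^TH(0)\ge-\eta^TH(0)-r^{*T}H(0)>\rho_k\delta.\qquad\square$$

**Theorem 4.2** (Converse). *Let $n=m=1$. If $\gamma(\varphi)>\rho_k$, the test pair satisfies (M) with normalized, convex, superlinear $C^\infty$ terms of order $k$. If $\gamma(\varphi)<\rho_k$, no such terms exist. Thus $\rho_k$ is the best dimension-free constant in Theorem 4.1, and the least order of such terms for $\varphi_{1+\varepsilon}$ is asymptotic to $j_0/\sqrt\varepsilon$.*

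*Proof.* The negative assertion follows from Theorem 4.1 with $x=y=v=1$, $p=0$ and $u>1$.

Suppose $\gamma(\varphi)>\rho_k$. Construct $q_a$ and $g$ as in Theorem 3.2 from the convex profile with $E=R=\rho_k>1$. Neither that construction nor (3.11) uses the inequality $E+R<\gamma(\varphi)$. Each $q_a$ is a convex polynomial in one variable of degree at least two. It is therefore superlinear and has a strictly increasing derivative. Its minimizer $r^*$ satisfies $q_a(r^*)\le0$ by (3.11). Every feasible $r$ at $u=a$ satisfies $r\ge r^*$.

If $a>1$, then $r^*<0$. Also $a+r^*>0$: this follows from the choice of $a_0$ when $a\le a_0$, and from $r^*=-\rho_k\Delta(a)$ and (3.8) otherwise. In this case take $\eta=-(a+r^*)<0$. If $a\le1$, then $r^*\ge0$, and we take $\eta=1+|a|$.

In both cases (iii) holds, and $\eta q_a'(r)\ge0$ implies $r^*q_a'(r)\ge0$. Convexity then gives

$$q_a(r)-rq_a'(r)\le q_a(r^*)-r^*q_a'(r)\le0\le\varphi(x),$$

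which is the required pseudoinvexity. The term $-h$ is treated in the same way. The final assertions follow by taking $\varphi=\varphi_\gamma$ and using $\rho_k-1\sim j_0^2/k^2$. □

## 5. Special Cases

(1) Let $f$ be quadratic with $A=\nabla_{xx}f$ positive definite, and let (WHP) be feasible. Then (W) fails for every normalized convex term $g$ of any order $k$. This includes $g=0$ and the usual second-order term $g=\frac12r^TAr$.

To see this, let $d$ minimize $d^TAd$ on the unit simplex. Then $(Ad)_i\ge d^TAd>0$ for all $i$. For fixed $w\in C$, the point $(td,0,w,0)$ is dual feasible for large $t$, and $u^TH(0)/\delta\to2<1+\rho_k$ as $t\to\infty$. This is incompatible with Theorem 3.1(c).

(2) For $f(x,y)=(x-1)^2-(y-1)^2$ with $n=m=1$ and $C=D=\{0\}$, the least order of normalized terms satisfying (W) is exactly four. Lower orders are excluded by Theorem 3.1(d). On the other hand, for $K>0$ the polynomial $\mu(t)=(1-t)(1-Kt^3)$ satisfies

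$$(t-1)\mu'-\mu=3Kt^2(1-t)^2,\qquad\mu'=-1+Kt^2(4t-3).$$

Letting $K\to\infty$ gives $\gamma_4\le7/4<2$, so Theorem 3.2 applies.

(3) For terms of order three satisfying (W), the inequality $L\ge M$ of [9] improves, at feasible solutions with $p=0$ and $r=0$, to

$$L-M\ge(\sqrt3-1)\,[u^TH(0)-y^TG(0)].$$

The constant $\sqrt3-1$ is best possible in every dimension.
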